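# The Scales That Local Denoisers Miss: Tight Step Bounds for Sparse Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs of growing degree, one pass of a GNN denoiser is known to map an Erdős–Rényi (E-R) graph approximately to another one. This leaves open what a whole diffusion trajectory can do, what happens on sparse graphs, and whether latent priors help. We answer these questions for samplers that update edges and node latents jointly, keep degrees bounded, and use a denoiser of bounded radius with a $\sqrt n$-bit global readout. We also assume *bounded resolution*, which limits how precisely edges can be aimed at distant nodes. It holds for any weights if the denoiser reads finitely many node states. We prove that after $T$ steps the sample has no cohesive structure between the scales $e^{O(T)}$ and $n/e^{O(T)}$: cutting it into pieces of the smaller size costs only $\varepsilon n$ more edges than cutting it into pieces of the larger size. Hence sparse block models with blocks of size $k$ and internal mean degree above 2 need $\Omega(\log\min\{k,n/k\})$ steps, under E-R and bounded sociability priors alike. Explicit samplers with an E-R prior and unbounded latents match this bound. Up to $\varepsilon n$ edge edits, they generate every graph law with bounded mean squared degree in $O(\log n)$ steps. A sequence of bounded-degree graphs can be generated in $O(1)$ steps if and only if it is hyperfinite.

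## 1 Introduction

Discrete diffusion models generate a graph by drawing it from a simple prior and repeatedly resampling its edges under the guidance of a neural network [1, 2]. When the samples lack structure, one can blame the network or the prior. Jamadandi, Keriven and Roumy [3] made a case for the prior. They proved that standard GNNs with constant features, applied to an E-R graph of at least logarithmic degree, predict nearly constant edge probabilities. They then proposed a Latent Sociability Prior (LSP), whose node weights are diffused together with the edges. Community structure remained difficult, and they left it for future work.

A one-step statement does not tell us what the sampler finally produces, since small deviations can be amplified. The sparse case is also different in kind. At constant mean degree, an E-R graph has varied neighborhoods, and a denoiser that sees short paths can close triangles immediately. So if some property of the prior survives, it cannot be homogeneity.

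We identify such a property. A sparse E-R graph has no cohesive parts of intermediate size. Local denoising can create small cohesive parts by rewiring and large ones by sorting nodes into classes. We show that each step extends these two ranges by at most a constant factor, and that the scales in between stay empty.

For the class of samplers in Definition 1, we prove the following.

1. **An invariant of the whole trajectory.** The fragmentation profile of the sample is flat between $e^{O(T)}$ and $n/e^{O(T)}$. Moreover, the part of the sample shared with any one of $2^{\sqrt n}$ given bounded-degree graphs can be cut cheaply into pieces of size $e^{O(T)}$ (Theorem 4.2).
2. **The cost of communities.** Sparse blocks of size $k$ and internal mean degree above 2 need $\Theta(\log\min\{k,n/k\})$ steps. A bounded sociability prior does not change this order (Corollaries 4.3 and 5.2).
3. **Universality of the E-R prior.** With unbounded latents and up to $\varepsilon n$ edits, $O(\log n)$ steps suffice for every law with bounded mean squared degree. This is optimal in the worst case (Theorem 5.1).
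4. **A characterization of few-step generation.** A sequence of bounded-degree graphs can be reproduced to every fixed accuracy in $O(1)$ steps exactly when it is hyperfinite (Corollary 5.2).

## 2 Related work

**Limits of graph generators.** Besides [3], Chanpuriya et al. [4] bound the triangle counts of edge-independent models, and Wang et al. [5] relate the score of a graph diffusion to subgraph counting. Jamadandi and Keriven [6] observe that a model trained on one graph can restore it from a corrupted copy, yet does not produce it from the prior. Theorem 4.2(b) is an asymptotic result in the same direction for local samplers.

**Step complexity of discrete diffusion.** Convergence guarantees such as [7] assume an accurate score and do not restrict the architecture that computes it. Chen et al. [8] prove round lower bounds for samplers on a *fixed* communication graph, using distance and bandwidth. Here the communication graph is the object being generated. Any two nodes may become adjacent in one step, and the bandwidth of an edge is unlimited.

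**Fragmentation and hyperfiniteness.** Janson and Thomason [9] proved that a sparse random graph is about as costly to break into components of size $\delta n$ as into components of size $1/\delta$. This is the closest precursor of Theorem 4.2(a), which carries the edge version of their property through the trajectory. Hyperfinite graph families were introduced by Elek [10]. Sparse factor-of-iid subsets are approximately hyperfinite on regular trees [11] and on exact groups [12]. Those results concern one infinite graph and subsets defined by an equivariant rule. We need finite graphs, arbitrary subsets, and bounds that stay sharp as $T$ grows with $n$.

**Borrowed tools.** Simulating a distributed computation by queries is due to Parnas and Ron [13]. That few queries rarely close a cycle in a random graph is the idea behind lower bounds of Goldreich and Ron [14]. Our upper bounds combine Hamiltonian paths in graph cubes [15] with Beneš routing [16]. They are in the spirit of logarithmic-time overlay construction [17].

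## 3 Background on sparse joint diffusion

We number the steps in the order in which they are executed.

**Definition 1 (Local sampler).** Let $T,R\ge1$ and $\Delta\ge2$ be integers, and let $L\ge2$. The state is a graph $G_t$ on $[n]$ with latents $u_t(i)$ in any standard Borel space. The graph $G_0$ is empty. The $u_0(i)$ are i.i.d. and may contain private random seeds. Step $t=1,\dots,T$ has three parts.

1. *Readout.* A string $z_t$ of $\lfloor\sqrt n\rfloor$ bits is computed from all earlier states, in any way.
2. *Denoising.* Let $B_i$ be the rooted radius-$R$ ball of $i$ in $G_{t-1}$, with its latents. The new latent $u_t(i)$ is a function of $(z_t,B_i)$. A pair $ij$ is *near* if $j\in B_i$, and *far* otherwise. For a far pair, $p_{ij}=p_{ji}$ is a function of $(z_t,B_i,B_j)$. For a near pair, it is a function of $z_t$ and the subgraph induced by $B_i\cup B_j$, with its latents and both roots.
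3. *Resampling.* Each pair is proposed independently with probability $p_{ij}$. The proposed pairs form $G_t$, except that a *new* edge is rejected if one of its ends has more than $\Delta$ proposals.

The functions in part 2 are measurable and isomorphism-invariant, and may depend on $n$ and $t$. We assume that almost surely, at every step:

- **(A1) Sparsity.** $\sum_jp_{ij}\le\Delta$ for all $i$.
- **(A2) Resolution $L$.** There are numbers $\lambda_i=\lambda_t(z_t,B_i)\in[0,1]$ such that $p_{ij}\le\lambda_i$ for all far pairs and $\sum_i\lambda_i\le L$.

The output is $G=G_T$. The *reach* of the sampler is
$$\Lambda=(\Delta^RL)^T .$$

The rejection rule keeps all degrees at most $\Delta$, and it is inactive unless some degree would exceed $\Delta$. All parameters may grow with $n$.

**Priors.** The prior is drawn by the first step. The E-R prior $G(n,d/n)$ has resolution $d$. The LSP of [3] has $p_{ij}=1-e^{-w_iw_j}$, so it has resolution $\omega^2$ when the weights are clipped at $\omega/\sqrt n$.

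**Graph transformers.** Assumption (A2) says that, on average over nodes, far edges have probability $O(L/n)$. For common denoisers it follows from sparsity.

**Lemma 3.1.** *Suppose that the edge probabilities depend on each latent only through a value in a finite set $\mathcal U$.*

*(a) Assumption (A1) implies (A2), with $L$ depending only on $\Delta$, $R$ and $|\mathcal U|$.*

*(b) Fix $\Delta$ and $\mathcal U$, and consider a graph transformer of fixed depth that reads the latents through $\mathcal U$ and has global attention and pooling. Suppose that its node and pair inputs depend on radius-$r$ neighborhoods, with $r\ge1$ fixed, and that pair inputs are constant beyond distance $r$. Suppose that a pair state is updated from itself, its two node states and the global state. For large $n$, this denoiser has the form in Definition 1 with constant $R$.*

Neither part restricts the width or the weights. Under (A1) and the degree cap, the lemma covers featureless DiGress and the joint model of [3] with latents read at fixed precision. It also allows cycle counts and fixed-length random-walk encodings. It does not cover non-local node inputs such as Laplacian eigenvectors.

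**Measuring error.** Let $\mathrm{edit}(G,F)=|E(G)\triangle E(F)|/n$. The *error* of a sampler for a target law $\mu$ is the infimum of $\mathbb E\min_\sigma\mathrm{edit}(G,\sigma F)$ over couplings with $F\sim\mu$. Here $\sigma$ ranges over relabelings.

## 4 What survives of the Erdős–Rényi prior

**Node-level denoisers stay inside an E-R graph.** We begin with an easy case. If non-edges are scored from two node embeddings alone, the proof of Lemma 3.1(a) gives $p_{ij}\le\lambda_i$ for every non-adjacent pair.

**Lemma 4.1.** *If the bound in (A2) holds for all non-adjacent pairs, then $G$ can be coupled with an E-R graph $H$ of mean degree at most $T^2\Delta L/\varepsilon$ so that $\mathbb E|E(G)\setminus E(H)|\le\varepsilon n$.*

This fails as soon as the denoiser recognizes near pairs. One step can then create linearly many triangles, and $O(\log\log n)$ steps can join nodes at distance $\log n$ in the prior. Still, one property remains.

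**The fragmentation profile stays flat.** For $k\ge1$, define
$$\mathrm{cut}_k(G)=\frac1n\min\{|S|:\ S\subseteq E(G),\ \text{every component of }G-S\text{ has at most }k\text{ nodes}\}.$$
This is non-increasing in $k$ and 1-Lipschitz for $\mathrm{edit}$. A drop near $k$ signals cohesive parts of size about $k$. A sequence $(F_n)$ is *hyperfinite* if for every $\varepsilon>0$ some $k$ satisfies $\mathrm{cut}_k(F_n)\le\varepsilon$ for all $n$. Bounded-degree planar graphs are hyperfinite, and expanders are not. Let $G^{\le D}$ be $G$ without the edges at nodes of degree above $D$.

**Theorem 4.2.** *For all $\varepsilon>0$ and integers $D\ge1$ there is $C=C(\varepsilon,D)$ with the following property. Let $G$ be the output of a local sampler whose reach satisfies $\Lambda^C\le n$, and let $G'=G^{\le D}$.*

*(a) The profile is flat at intermediate scales:*
$$\mathbb E\big[\mathrm{cut}_{\Lambda^C}(G')-\mathrm{cut}_{n/\Lambda^C}(G')\big]\le\varepsilon .$$

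*(b) For every family $\mathcal F$ of at most $2^{\sqrt n}$ graphs on $[n]$ of maximum degree at most $D$,*
$$\mathbb E\max_{F\in\mathcal F,\ \sigma}\mathrm{cut}_{\Lambda^C}(G'\cap\sigma F)\le\varepsilon .$$

If $\Delta,R,L$ are constant, we can take $D=\Delta$. Then $G'=G$ and $\Lambda^C=e^{O(T)}$.

The proof, in Appendix A.3, rests on a large-scale form of the E-R fixed point. A *web* on a graph $J$ is a system of short walks in $G$, one per edge of $J$, whose separate parts are computed from disjoint sets of nodes. For fixed readouts, a web on $J$ occurs with probability at most
$$\big(\Lambda^{O(1)}/n\big)^{e(J)},$$
which is the probability that an E-R graph of mean degree $\Lambda^{O(1)}$ contains $J$. We then show that a subgraph which resists fragmentation carries a web with twice as many edges as vertices. A sparse E-R graph has no small subgraph of that density.

**Mid-sized communities are the hardest.** For $k$ dividing $n$, let $\mathrm{SBM}(n,k,a,b)$ have $n/k$ blocks of size $k$. Pairs are joined independently, with probability $1-e^{-a/k}$ inside a block and $1-e^{-b/n}$ across blocks. Let $\mathrm{SW}(n,a)$ be the independent-edge version of Kleinberg's shortcut graph [18]: points of $\mathbb Z_n$ at cyclic distance $x$ are joined with probability $\min\{1,a/(2x\log n)\}$.

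**Corollary 4.3.** *Fix $a>2$ and $b\ge0$. There is $c>0$ such that every local sampler with error at most $(a-2)/200$ satisfies*
$$T\,(R\log\Delta+\log L)\ \ge\ \begin{cases}c\log\min\{k,n/k\}&\text{for }\mathrm{SBM}(n,k,a,b),\\ c\log n&\text{for }\mathrm{SW}(n,a).\end{cases}$$
*If a local sampler has error at most $\varepsilon$ for a single graph $F$ of maximum degree at most $D$, then $\mathrm{cut}_{\Lambda^C}(F)\le6\varepsilon$, where $C=C(\varepsilon,2D)$.*

Among priors with i.i.d. latents, the choice enters these bounds only through $\Delta$ and $L$. The community-aware prior suggested in [3] does escape them. With $q$ labels it draws $q$ blocks in one step, at resolution about $aq$. For $q\le\sqrt n$ and bounded $T,R,\Delta$, the corollary shows that resolution $q^{\Omega(1)}$ is necessary.

## 5 Matching samplers from the Erdős–Rényi prior

We now show that the reach permitted by Theorem 4.2 can be attained, up to the constant in the exponent.

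**Definition 2 (Group model).** An $(m,d)$-group model has $\lfloor n/m\rfloor$ groups, each a copy of $[m]$. The remaining nodes are isolated. The graphs inside the groups are i.i.d., with any law satisfying $\mathbb E\deg(x)^2\le d$ for all $x\in[m]$. Independently, position $x$ of one group and position $y$ of another are joined with probability $1-e^{-\kappa_{xy}/n}$. Here $\kappa$ is symmetric and nonnegative, with row averages at most $d$.

**Theorem 5.1.** *For all $\varepsilon>0$ and $d\ge1$ there are constants $\Delta,L,C$ such that the following holds for large $n$. Each target below has a local sampler with these $\Delta,L$, radius $R=7$, an E-R prior, no readout, and error at most $\varepsilon$.*

*(a) Any law with $\mathbb E\sum_i\deg(i)^2\le dn$, in $T\le C\log n$ steps.*

*(b) Any $(m,d)$-group model with $m\le\sqrt n$, in $T\le C\log(2m)$ steps.*

The sampler uses the expansion of the prior to form groups. It builds a routing network inside each group and then moves the ends of edges to their destinations. Its latents store descriptions of whole groups, so their size is not bounded.

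A block model is a group model in two ways. We can take the blocks as groups, or take groups with one node from each block. The cheaper choice gives the minimum in the next result.

**Corollary 5.2.** *Fix $a>2$, $b\ge0$ and a small enough error $\varepsilon>0$. Among local samplers with large enough constants $\Delta,R,L$, the least number of steps has the following order as $n\to\infty$.*

| Target | Steps |
|---|---|
| $\mathrm{SBM}(n,k,a,b)$ | $\Theta(1+\log\min\{k,n/k\})$ |
| $\mathrm{SW}(n,a)$ | $\Theta(\log n)$ |
| A given sequence of bounded-degree expanders | $\Theta(\log n)$ |

*Moreover, a bounded-degree sequence $(F_n)$ of $n$-node graphs is hyperfinite if and only if, for every $\varepsilon>0$, it has local samplers with bounded $T,R,\Delta,L$ and error at most $\varepsilon$ for all large $n$.*

## 6 Conclusion

For sparse local samplers, the E-R prior does not rule out heterogeneous degrees or triangles. Both can be produced in a constant number of steps. What the sample inherits is an empty range of scales, which shrinks by at most a constant factor per step from each end. A bounded sociability prior leaves the same range empty.

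**Limitations and future work.** The results are asymptotic. Their constants are too large to constrain a sampler with hundreds of steps on current benchmarks. The samplers of Theorem 5.1 are built by hand, and we do not show that training finds them. The lower bounds exclude eigenvector features, and it would be useful to know how many steps those can save. We also count every step in full, although standard schedules change few edges per step. We expect that $T$ can be replaced by the total jump rate for featureless samplers, but we have not proved this.

## References

[1] C. Vignac et al. DiGress: Discrete denoising diffusion for graph generation. ICLR, 2023.

[2] Y. Qin, M. Madeira, D. Thanou, P. Frossard. DeFoG: Discrete flow matching for graph generation. ICML, 2025.

[3] A. Jamadandi, N. Keriven, A. Roumy. When edge independence fails: Joint graph diffusion with latent sociability priors. arXiv:2610.13765.

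[4] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. On the power of edge independent graph models. NeurIPS, 2021.

[5] X. Wang, Y. Liu, L. Pang, S. Chen, M. Zhang. Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488.

[6] A. Jamadandi, N. Keriven. Your discrete graph diffusion model is secretly memorizing. arXiv:2610.13786.

[7] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

[8] Z. Chen, B. Zheng, H. Huang, A. Chen. Finite-round theory of discrete diffusion. arXiv:2612.09773.

[9] S. Janson, A. Thomason. Dismantling sparse random graphs. Combin. Probab. Comput., 2008.

[10] G. Elek. The combinatorial cost. Enseign. Math., 2007.

[11] E. Csóka, P. Mester, G. Pete. Quantitative indistinguishability and sparse and dense clusters in factor of IID percolations. Preprint, 2025.

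[12] M. Frączyk. Infinitesimal containment and sparse factors of iid. arXiv:2512.09301.

[13] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoret. Comput. Sci., 2007.

[14] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.

[15] M. Sekanina. On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno, 1960.

[16] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[17] T. Götte, K. Hinnenthal, C. Scheideler, J. Werthmann. Time-optimal construction of overlay networks. arXiv:2009.03987.

[18] J. Kleinberg. The small-world phenomenon: An algorithmic perspective. STOC, 2000.

[19] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. Electron. J. Probab., 2006.

## A Proofs

Throughout, $V=\Delta^{2R}$ bounds the size of a radius-$R$ ball. We realize the proposals with independent uniform variables $\xi^t_{ij}=\xi^t_{ji}\in[0,1]$: the pair $ij$ is proposed at step $t$ if $\xi^t_{ij}<p_{ij}$. A *boundary edge* of a node set has exactly one end in the set. We use repeatedly that a sum of independent Bernoulli variables with mean $\mu$ has $L^2$ norm at most $\mu+1$.

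### A.1 Proof of Lemma 3.1

(a) There are finitely many types of $\mathcal U$-labeled radius-$R$ balls, say $M$. Let $n_i$ be the number of nodes with the same type as $i$. We let $\lambda$ read the histogram of types. This histogram has $M\lceil\log_2(n+1)\rceil$ bits. If it is not already part of the readout, we append it; the proof of Theorem 4.2 below allows readouts of up to $2\sqrt n$ bits. For the bounded range of $n$ in which it exceeds $\sqrt n$ bits, simply take $\lambda_i=1$.

If $ij$ is far, then $j$ is far from at least $\max\{1,n_i-V\}\ge n_i/(V+1)$ nodes of the type of $i$. All these pairs have probability $p_{ij}$. By (A1) at $j$,
$$p_{ij}\le\lambda_i:=\min\{1,\Delta(V+1)/n_i\},\qquad\sum_i\lambda_i\le\Delta(V+1)M .$$

(b) Let the depth be $h$, put $R=(h+2)r$, and let the readout be the histogram of types. Given the readout, we claim the following after $g\le h$ layers. A node state depends only on the ball of radius $(g+1)r$. The state of a pair at distance above $r$ depends only on the two such balls. The state of any other pair depends on their union.

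This holds for $g=0$. Attention at $i$ is built from sums over all nodes $j$. Each sum equals the value obtained by treating every $j$ as distant, plus corrections from the $j$ within distance $r$. The first term is determined by the histogram and the ball of $i$. The corrections are determined by the ball of radius $(g+2)r$. The same counting shows that the multisets of node and pair states, and hence the pooled global state, depend only on the histogram. The pair update preserves the claim. ∎

### A.2 Proof of Lemma 4.1

Put $K=T\Delta L/\varepsilon$, and let $H$ contain $ij$ if $\xi^t_{ij}<K/n$ for some $t$. This is an E-R graph of mean degree at most $TK$. An edge of $G$ outside $H$ was inserted at some step at a node with $\lambda_i>K/n$. Each step has at most $Ln/K$ such nodes, each with at most $\Delta$ expected proposals. The expected total is at most $T\Delta Ln/K=\varepsilon n$. ∎

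### A.3 Proof of Theorem 4.2

We allow readouts of $\lfloor2\sqrt n\rfloor$ bits. Replace each far probability by $\min\{p_{ij},\lambda_i,\lambda_j\}$. By (A2), this does not change the run. For a fixed sequence $z=(z_1,\dots,z_T)$, the *frozen run* uses $z$ in place of the readouts. It has degrees at most $\Delta$ and satisfies $p_{ij}\le\lambda_i$ for far pairs, though the sums in (A1) and (A2) may be large. The true run equals the frozen run for the readouts that it produces.

**Evaluating one node.** In either kind of run, let $P_t(i)$ consist of $i$ and the nodes proposed to it at step $t$. Identifying balls with their node sets, put
$$N_t(l)=B_l\cup\{j:\xi^t_{lj}<\lambda_l\},\qquad S_t(i)=\bigcup_{l\in P_t(i)}\ \bigcup_{j\in N_t(l)}B_j .$$
Then $P_t(l)\subseteq N_t(l)$ and $P_t(i)\subseteq S_t(i)$. Define the *cone* and the *cost* of a node by $W_0(i)=\{i\}$, $c_0(i)=1$ and
$$W_t(i)=\bigcup_{j\in S_t(i)}W_{t-1}(j),\qquad c_t(i)=\sum_{j\in S_t(i)}\big(c_{t-1}(j)+n\lambda_j\big),$$
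where $\lambda_j$ refers to step $t$. The cone of a node set is the union of the cones $W_T$ of its nodes.

A *probe* at $l$ for step $t$, with threshold $\lambda$, returns all $j$ with $\xi^t_{lj}<\lambda$ and reveals these values. In a frozen run, the following procedure $\mathrm{Eval}_t(i)$ returns $u_t(i)$ and the neighbors of $i$ in $G_t$. For $t=0$ it reads $u_0(i)$. For $t\ge1$ it finds a set $P_t(l)$ as follows.

- It computes $B_l$ and $\lambda_l$ by breadth-first search, using $\mathrm{Eval}_{t-1}$.
- It reads $\xi^t_{lj}$ for the near nodes $j$, and probes at $l$ with threshold $\lambda_l$.
- It computes $B_j$ for $j\in N_t(l)$ and compares $\xi^t_{lj}$ with $p_{lj}$.

It does this for $l=i$ and then for every other $l\in P_t(i)$, which suffices to apply the rejection rule. It calls $\mathrm{Eval}_{t-1}$ once for each node of $S_t(i)$. Induction on $t$ gives three properties.

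- **(E1)** The procedure starts knowing only $i$. It learns new nodes only from probes at known nodes. It reads a value $\xi$ directly only when both indices are known.
- **(E2)** All nodes that it learns lie in $W_t(i)$. In particular, so do both indices of every revealed value.
- **(E3)** We have $|W_t(i)|\le c_t(i)$, and the thresholds of all its probes sum to at most $c_t(i)/n$.

Write $i\sim j$ if $W_T(i)\cap W_T(j)\ne\emptyset$. This relation is reflexive and symmetric.

**Lemma A.1 (Cones are small).** *In the true run, $\mathbb E\sum_ic_T(i)$ and $\mathbb E\,\#\{(i,j):i\sim j\}$ are both at most $n\Lambda^{14}$.*

*Proof.* Condition on everything before step $t$. This fixes the readout, the balls, and all $p_{ij}$ and $\lambda_i$. Let $f(j)=\#\{i:j\in S_t(i)\}$. Since proposals and nearness are symmetric,
$$f(j)\le\sum_{x\in B_j}\ \sum_{l:\,x\in N_t(l)}|P_t(l)| .$$

Fix $x$, and let $Y=\#\{l:x\in N_t(l)\}$. By (A2), $\|Y\|_2\le V+L+1$. Condition further on the variables $\xi^t_{xl}$, which determine $Y$. We have $|P_t(x)|\le Y$. For $l\ne x$, the number $|P_t(l)|$ is at most 2 plus a Bernoulli sum that is independent of this conditioning and has mean at most $\Delta$. By Minkowski's inequality, the inner sum has conditional $L^2$ norm at most $(\Delta+4)Y$. Therefore
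$$\|f(j)\|_2\le\Gamma:=V(\Delta+4)(V+L+1)\le(\Delta^RL)^7 .$$

Now $\sum_ic_t(i)=\sum_jf(j)(c_{t-1}(j)+n\lambda_j)$. As $c_{t-1}\ge1$, the expected total cost grows by a factor of at most $\Gamma(1+L)\le\Gamma^2$ per step.

The number of ordered pairs whose cones meet at time $t$ is at most $\sum f(j)f(j')$, summed over the pairs whose cones meet at time $t-1$. By Cauchy–Schwarz, its expectation also grows by a factor of at most $\Gamma^2$. Both quantities start at $n$. ∎

**Webs.** Fix an integer $\ell\ge1$ and a number $A\ge1$. Walks are allowed to stay in place. Let $J$ be a simple graph without isolated vertices, with vertex set contained in $[n]$. For each edge $vw$ of $J$, take a walk of length $3\ell$ from $v$ to $w$ in $G$, using only nodes of degree at most $D$ and cost $c_T$ at most $A$.

The *hub* of $v$ consists of the nodes at positions $0,\dots,\ell$, counted from $v$, on the walks of the edges at $v$. The *bridge* of an edge consists of the nodes at positions $\ell,\dots,2\ell$ on its walk. The walks form a *web on $J$* if distinct hubs have disjoint cones and distinct bridges have disjoint cones.

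**Lemma A.2 (Webs are as rare as E-R subgraphs).** *Let $K=(D+1)^{4\ell}(\ell+1)A^2$. In every frozen run and for every $J$,*
$$\mathbb P(G\text{ has a web on }J)\le(K/n)^{e(J)} .$$

*Proof.* Encode a step of a walk by $0$ if it stays, and otherwise by the rank of the next node among the neighbors of the current one. For an edge $vw$ with $v<w$, record the first $2\ell$ steps from $v$ and the first $\ell$ steps from $w$. There are at most $(D+1)^{3\ell e(J)}$ records. Fix one, and explore the run in two phases.

First, follow the record from each vertex $v$ of $J$ and run $\mathrm{Eval}_T$ on all nodes of its hub. Let $X_v$ be the cone of the hub. Stop if the record is invalid, a degree or cost is too large, or two sets $X_v$ meet. Otherwise $|X_v|\le(D+1)^\ell A$.

Second, treat the edges one at a time. In the stage for $vw$, with walk $x_0=v,\dots,x_{3\ell}=w$, follow the record and run $\mathrm{Eval}_T$ on $x_\ell,\dots,x_{2\ell}$. End the stage if the record is invalid, or just before its thresholds would sum to more than $(\ell+1)A/n$. The stage *succeeds* if a probe returns a node of $X_w$ through a value $\xi$ that had not been revealed before.

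Given the exploration so far, each unrevealed $\xi$ is uniform on some interval $[\theta,1]$. A probe with threshold $\lambda$ therefore reveals it with probability at most $\lambda$. Summing over the probes of a stage, the conditional probability of success is at most
$$|X_w|(\ell+1)A/n\le(D+1)^\ell(\ell+1)A^2/n .$$

It remains to show that every stage succeeds if the record describes a web. By (E3), no stage then ends early. View the stage for $vw$ as a separate procedure that starts knowing only $x_\ell$. We have $x_\ell\in X_v$, so $x_\ell\notin X_w$, whereas $x_{2\ell}\in X_w$. By (E1), the first node $y\in X_w$ that the procedure learns is returned by a probe at some $x\notin X_w$. We check that the corresponding value $\xi^t_{xy}$ is new.

- If the first phase had revealed it, then by (E2) both $x$ and $y$ would lie in one hub cone. That cone would be $X_w$, which does not contain $x$.
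- If an earlier stage had revealed it, then $y$ would lie in the cones of two bridges.
- If this stage had revealed it, then $y$ would have been learned earlier.

So the stage succeeds. Multiply the conditional probabilities and sum over records. ∎

**Finding a dense web.** From now on $\varepsilon\in(0,1)$, and
$$s=A^3,\qquad\gamma=\frac{\varepsilon^2}{4D^2},\qquad\ell=\lceil\gamma^{-1}\log s\rceil .$$
A node $i$ is *tame* if $c_T(i)\le A$ and $i\sim j$ for at most $A$ nodes $j$. A graph is *expanding* if every nonempty set $U$ of at most $s$ nodes has more than $\varepsilon|U|$ boundary edges.

**Lemma A.3.** *Let $A\ge A_0(\varepsilon,D)$. Let $X\subseteq G^{\le D}$ be an expanding graph on $N\ge1$ tame nodes. Then $G$ has a web, with walks in $X$, on a graph with $y$ edges and at most $y/2$ vertices, for some $y\in[N/A^2,\,2N]$.*

*Proof.* Let $\mathcal L$ be the combinatorial Laplacian of $X$, and let $Q=I-\mathcal L/(2D)$. This matrix is symmetric and stochastic, with spectrum in $[0,1]$.

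*The walk spreads.* We use the standard spectral profile argument [19]. Let $f\ge0$ be supported on at most $s$ nodes. Applying expansion to the level sets of $f^2$, and then Cauchy–Schwarz, gives
$$\varepsilon\|f\|^2\le\sum_{xx'\in E(X)}|f(x)^2-f(x')^2|\le\sqrt{2D}\,\|f\|\,\langle f,\mathcal Lf\rangle^{1/2}.$$
For a probability vector $\mu$, take $f=(\mu-1/s)_+$. Then $\|f\|^2\ge\|\mu\|^2-2/s$ and $\langle f,\mathcal Lf\rangle\le\langle\mu,\mathcal L\mu\rangle$. Hence
$$\|Q\mu\|^2\le\langle\mu,Q\mu\rangle\le\|\mu\|^2-\gamma\big(\|\mu\|^2-2/s\big).$$
Iterating from a point mass gives $Q^j(x,x')\le\eta:=\sqrt{3/s}$ for all $j\ge\ell$.

*Random selection.* Put $h=3\ell+1$ and $\rho=1/(44h^2A)$. For large $A$, we have $\eta\le\rho/8$ and $\rho\ge A^{-2}$. For a walk $\omega$ of length $3\ell$, let $\pi(\omega)$ be the product of its transition probabilities under $Q$. It is invariant under reversal.

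Mark each node independently with probability $\rho$. Independently for each unordered pair of distinct marked nodes, select at most one walk between them, taking $\omega$ with probability $8\pi(\omega)/\rho$. This is possible because $8\eta\le\rho$. A given walk with distinct ends is then selected with probability $8\rho\pi(\omega)$.

Call a selected walk $\omega$ *good* if the following hold.

1. We have $\omega_i\not\sim\omega_j$ whenever $|i-j|\ge\ell$.
2. No selected walk that has no end in common with $\omega$ contains a node related to a node of $\omega$.
3. No other selected walk that shares an end $v$ with $\omega$ contains such a node at position at least $\ell$ from $v$.

The oriented walks have total $\pi$-mass $N$. Those violating condition 1 have mass at most $Nh^2A\eta$, and they include all closed walks.

Suppose that $\omega$ satisfies condition 1, and condition on its selection. At most $hA$ nodes are related to its nodes. The walks that visit a given node at a given position have total mass 1. So the expected number of walks violating condition 2 is at most $8\rho h^2A$. A walk $\omega'$ that shares exactly one end with $\omega$ is selected with conditional probability $8\pi(\omega')$. So the expected number violating condition 3 is at most $16h^2A\eta\le2\rho h^2A$. The expected number of good walks, up to reversal, is therefore at least
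$$\tfrac12\cdot8\rho N\,(1-11\rho h^2A)=3\rho N .$$

The expected number of marked nodes is $\rho N$. Hence some outcome has $m$ marked nodes and at least $2m+\rho N$ good walks. Keep exactly $y=\max\{2m,\lceil N/A^2\rceil\}$ of them, and let $J$ be the graph of their end pairs.

*The kept walks form a web.* Take nodes from the hubs of two different vertices. If they lie on the same walk, their positions differ by at least $\ell$, and condition 1 applies. If their walks have no common end, condition 2 applies. If the walks share an end, one of the two nodes is at position at least $2\ell$ from it, and condition 3 applies. In each case the nodes are unrelated. Nodes of distinct bridges are unrelated by conditions 2 and 3. ∎

*Proof of Theorem 4.2.* We prove both bounds with $4\varepsilon$ in place of $\varepsilon$. Since $\Lambda\ge4^T$, we can choose $C_1(\varepsilon,D)$ so that $A=\Lambda^{C_1}$ satisfies
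$$A\ge\max\{A_0,\ 64,\ 2T+1,\ 2D\Lambda^{14}/\varepsilon\}.$$
Because $\ell=O(\log A)$, the number $K\ge A^2$ of Lemma A.2 is at most a fixed power of $\Lambda$. Choose $C(\varepsilon,D)$ with $\Lambda^C\ge K^{20}$. Then $n\ge K^{20}$. Put $k=n/K^3$.

*Excluding webs.* Consider graphs $J$ with $y\ge n/K^4$ edges and at most $y/2$ vertices, of two kinds.

The first kind has $y\le4k$. With $m=\lfloor y/2\rfloor$, the number of such graphs is at most
$$\binom nm\binom{\binom m2}{y}\le\Big(\frac{2en}{y}\Big)^{y/2}\Big(\frac{ey}{8}\Big)^{y}\le(ny)^{y/2}.$$
By Lemma A.2, a frozen run has a web on one of them with probability at most $(K^2y/n)^{y/2}\le(4/K)^{y/2}\le4^{-y}$.

In the second kind, there are $F\in\mathcal F$ and $\sigma$ such that all edges of $J$ join nodes within distance $3\ell$ in $\sigma F$. To specify $J$, choose $F$, then $y$ of the at most $n(D+1)^{3\ell}\le nK$ eligible pairs of $F$, then new labels for their ends. This gives at most $|\mathcal F|(eK^5)^yn^{y/2}$ graphs. The probability of a web on one of them is at most $|\mathcal F|(eK^6/\sqrt n)^y\le|\mathcal F|\,4^{-y}$.

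Sum over $y$ and over the at most $2^{2T\sqrt n}$ readout sequences. Since $(2T+1)\sqrt n\le n/K^4$, the true run has a web of either kind with probability at most
$$3\cdot2^{(2T+1)\sqrt n}\,4^{-n/K^4}\le3\cdot2^{-n/K^4}\le1/K .$$
This event contributes at most $D/K\le\varepsilon$ to either expectation in the theorem. Assume that it does not occur.

*Peeling.* Delete from $G'$ the nodes that are not tame, with their edges. By Lemma A.1 and Markov's inequality, this removes at most $2D\Lambda^{14}n/A\le\varepsilon n$ edges in expectation. For (a), also delete an edge set attaining $\mathrm{cut}_k(G')$. For (b), intersect with an arbitrary $\sigma F$.

In the resulting graph, repeatedly detach a nonempty set $U$ of at most $s$ nodes that has at most $\varepsilon|U|$ edges to the remaining nodes. This deletes at most $\varepsilon n$ edges and leaves an expanding graph $X$, possibly empty.

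We claim that $X$ has fewer than $k$ nodes. Suppose not. In case (a), its components have at most $k$ nodes, so some union of components has between $k$ and $2k$ nodes. This union is expanding, and Lemma A.3 gives a web of the first kind. In case (b), Lemma A.3 applied to $X$ gives a web of the second kind. Both were excluded.

Deleting the edges of $X$ thus costs at most $Dk\le\varepsilon n$. All components now have at most $s\le\Lambda^C$ nodes. This proves (b). It also proves (a), because $k\ge n/\Lambda^C$. ∎

### A.4 Proof of Corollary 4.3

**The targets are not flat.** Put $\beta=(a-2)/8$, so that $a/2=1+4\beta$. Let $F$ have independent edges and expected degrees at most $d$, where $d\ge1$. Suppose that:

- at each node, any $k_-$ or fewer edge probabilities sum to at most $\theta$;
- some fixed partition into parts of size at most $k_+$ has at least $(1+3\beta)n$ internal edges in expectation.

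We show that if $\theta=\theta(\beta,d)$ is small, then
$$\mathbb E[\mathrm{cut}_{k_-}(F)-\mathrm{cut}_{k_+}(F)]\ge\beta. \tag{1}$$

Call a node *dense* if it lies in a connected set of $j\le k_-$ nodes that spans more than $(1+\beta)j$ edges. The expected number of $j$-node trees through a given node is at most $(4d)^j$. Given such a tree, the number of other edges on its nodes is a Bernoulli sum with mean at most $j\theta$. By Chernoff's bound,
$$\mathbb P(v\text{ is dense})\le\sum_{j\ge1}\big(4d\,(e\theta/\beta)^\beta\big)^j .$$
This tends to $0$ with $\theta$. By Cauchy–Schwarz, for small $\theta$ at most $\beta n$ edges meet dense nodes in expectation. The largest subgraph with components of size at most $k_-$ therefore has at most $(1+2\beta)n$ edges in expectation. This proves (1).

For the block model with large $k$, take $d=a+b$, $k_-=\theta k/d$, and the partition into blocks, so that $k_+=k$.

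For $\mathrm{SW}(n,a)$ with large $n$, take $d=2a$, $k_-=n^\delta$, and arcs of length $k_+=\lfloor n^{1-\delta}\rfloor$. Any $k_-$ probabilities at a node sum to at most $a\delta+o(1)$. The arcs contain at least $(a(1-2\delta)/2-o(1))n$ edges in expectation. Both conditions hold for a small constant $\delta$.

**Comparison with the sampler.** At each node, $\deg_G\le2\max\{\deg_F,\deg_{G\setminus F}\}$. Summing over the nodes with $\deg_G>D$ gives
$$\mathrm{edit}(G^{\le D},F)\le5\,\mathrm{edit}(G,F)+2\tau,\qquad\tau=\frac1n\sum_v\deg_F(v)\mathbf 1\{\deg_F(v)>D/2\}. \tag{2}$$
Choose $D$ so that $4\,\mathbb E\tau\le\beta/4$, and apply Theorem 4.2(a) with $\varepsilon=\beta/4$. If $\Lambda^C\le\min\{k_-,n/k_+\}$, then (1), (2) and the Lipschitz property of $\mathrm{cut}$ give
$$\beta\le\beta/2+10\cdot\text{error}.$$
The error is then at least $(a-2)/160$, a contradiction. So $\Lambda^C>\min\{k_-,n/k_+\}$, and we take logarithms. Since $\Lambda\ge4$, constant factors and bounded values of $k$ or $n$ are absorbed into $c$.

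For a single graph $F$, use (2) with $2D$, so that $\tau=0$. Then
$$\mathrm{cut}_{\Lambda^C}(F)\le\mathrm{cut}_{\Lambda^C}(G^{\le2D}\cap\sigma F)+5\,\mathrm{edit}(G,\sigma F).$$
Take the best $\sigma$ and apply Theorem 4.2(b). If $\Lambda^C>n$, the claim is trivial. ∎

### A.5 Proof of Theorem 5.1

Each initial latent holds a uniform identifier in $[0,1]$ and independent seeds for all later choices. A *flooding* step keeps the graph unchanged, while every node copies its ball into its latent. Nodes that know the same part of the graph can then make the same decisions about it. Only two steps below propose far pairs. In all other steps, the probabilities are $0$ or $1$ and describe a graph of degree at most $\Delta$, so nothing is rejected.

**Lemma A.4 (Forming groups).** *Let $\delta\in(0,1/6)$, let $\Delta$ be a large enough constant, and let $n$ be large. Start from the prior $G(n,d_0/n)$ with $d_0=48/\delta$. Steps of radius 3 can produce either of the following.*

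*(i) Disjoint paths of exactly $m$ nodes, for any $m\le\sqrt n$, in $O(\log2m)$ steps.*

*(ii) At most one path, in $O(\log n)$ steps.*

*In both cases every node on a path knows its path. The other nodes are isolated, and their expected number is at most $5\delta n$.*

*Proof.* Before rejection, a set $U$ with $\delta n\le|U|\le2n/3$ has at least $16n$ boundary edges in expectation. It has fewer than $8n$ with probability at most $e^{-2n}$. Rejection removes at most $n(d_0^2+d_0)/\Delta\le\delta n$ edges in expectation. So with probability at least $1-2\delta$, every such $U$ has more than $|U|$ boundary edges in $G_1$. Assume this.

Let $Z$ be a largest set with $|Z|\le2n/3$ and at most $|Z|$ boundary edges. Then $|Z|<\delta n$. By maximality, every nonempty set $U$ of at most $n/2$ nodes of $G_1-Z$ has more than $|U|$ boundary edges in $G_1-Z$. Hence the radius-$r$ ball of a node outside $Z$ has at least $(1+1/\Delta)^r$ nodes, or more than $n/2$.

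For (i), make each node a center with probability $\delta/m$. Choose $r=O(\log2m)$ so that these balls have at least $m/\delta^2$ nodes. Such a ball contains no center with probability at most $e^{-1/\delta}\le\delta$. Every node within distance $r$ of a center joins the nearest one, with ties broken by identifier. The resulting cells are connected, and their members learn them in $O(r)$ flooding steps.

The cube of a connected graph has a Hamiltonian path [15]. Cut such a path of each cell into pieces of $m$ nodes, discard the remainder, and replace the graph by these pieces in one step. The remainders contain at most $\delta n$ nodes in expectation. The total expected loss is at most $(2+1+1+1)\delta n$.

For (ii), choose $r=O(\log n)$ so that the balls of nodes outside $Z$ have more than $n/2$ nodes. Any two nodes with such large balls are within distance $2r$. Take the one with the least identifier, and use its radius-$2r$ ball as the only cell. It contains all nodes outside $Z$. Replace the graph by a Hamiltonian path of the cube of this cell. ∎

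**Lemma A.5 (Routing).** *A path on $m$ nodes, known to all of them, can be turned into a scaffold of diameter $O(\log2m)$ in $O(\log2m)$ steps of radius 3, with degrees at most 11 throughout. Suppose that tokens have origins and destinations on the scaffold, with at most $D$ origins and $D$ destinations at each node. Then they can be delivered in $O(\log2m)$ rounds. Each token moves a distance of at most 3 per round, and no node holds more than $4D$ tokens.*

*Proof.* Choose $r\ge0$ so that $M=2^{r+1}-1$ satisfies $M\le m\le2M$. Keep the path, divide it into $M$ segments of one or two nodes, and number their first nodes $1,\dots,M$. In one step, join these by a temporary path.

For $h=0,\dots,r-1$, suppose that the temporary path runs through the multiples of $2^h$. Keep its edges at the odd multiples of $2^{h+1}$ permanently, and replace it by the path through the multiples of $2^{h+1}$. The new edges join nodes at distance 2. The permanent edges form a complete binary tree of depth $r$, whose leaves are the odd numbers.

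Name the tree nodes at depth $h$ by binary strings of length $h$, so that deleting the last letter gives the parent. For $h=1,\dots,r$ in turn, add the de Bruijn edges between $x_1\cdots x_h$ and $x_2\cdots x_hx'$. The parents of these two nodes are equal or already adjacent, so the nodes are within distance 3. This completes the scaffold. Its degrees never exceed $2+2+3+4=11$.

Assign segments $2i-1$ and $2i$ to leaf $2i-1$. Each leaf serves at most four nodes, all within distance 3. It is therefore enough to route between leaves, with at most $4D$ origins and $4D$ destinations at each. By König's edge-coloring theorem, the requests split into $4D$ partial permutations of $\{0,1\}^r$.

Beneš's theorem [16] states that every permutation of $\{0,1\}^r$ can be carried out as a sequence of permutations $g_1,\dots,g_r,g'_r,\dots,g'_1$, where $g_h$ and $g'_h$ change at most bit $h$. After $g_h$, store a token at the leaf named by its string rotated left $h$ times. After $g'_h$, use the rotation by $h-1$. Each move then follows a de Bruijn edge or stays in place, and each permutation places at most one token on each leaf. ∎

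*Proof of Theorem 5.1(b).* Form groups of size $m$ by Lemma A.4(i), number their positions along the paths, and build the scaffolds. We represent each desired edge by two tokens, whose destinations are its ends.

*Internal edges.* Each group draws its internal graph from the seed of its first node. Both tokens of an internal edge start at one of its ends.

*External edges.* Let $\bar\kappa\le d$ be the average entry of $\kappa$, and skip this part if $\bar\kappa=0$. In one step, keep the scaffolds and propose each pair of nodes from different groups with probability $1-e^{-\bar\kappa/n}$. These pairs are far. Give each proposal a multiplicity drawn from $\mathrm{Poisson}(\bar\kappa/n)$ conditioned to be positive. Each copy places one token at each end, and receives destination positions $(x,y)$ with probability $\kappa_{xy}/(m^2\bar\kappa)$. For rejected proposals, these draws are made only in the analysis.

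By Poisson splitting, the numbers of copies between two groups with destination $(x,y)$ are independent $\mathrm{Poisson}(\kappa_{xy}/n)$ variables. So the desired edges have exactly the law of the group model on the groups that were formed.

*Overloads.* The numbers of origins and destinations at a node have second moments $O(d^2)$. Discard every desired edge with a token that starts at a node with more than $D$ origins, or ends at a node with more than $D$ destinations. This loses $O(d^2n/D)$ edges in expectation. Take $\Delta\ge11+4D$. A rejected proposal then has an end with more than $D$ origins, so it is already counted in this loss. In $O(\log2m)$ flooding steps, each group learns its tokens and which of them are discarded.

*Moving the edges.* Route the tokens by Lemma A.5. After every round, keep the scaffolds and an edge between the positions of each pair of tokens, whenever these differ. The new positions of a pair are at distance at most $3+1+3=7$ in the previous graph, so they are near. Degrees stay at most $11+4D$. Finally, delete every edge that is not carried by a pair of tokens.

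Couple the output with a full sample of the group model. The groups that were not formed account for at most $2d\cdot5\delta n$ edges in expectation. The error is $O(d\delta+d^2/D)$, which is at most $\varepsilon$ for suitable $\delta$ and $D$. Assumptions (A1) and (A2) hold with $L=\max\{d_0,d\}$ and a large constant $\Delta$. ∎

*Proof of Theorem 5.1(a).* Use the single path of Lemma A.4(ii). From the seed of its first node, draw $F$ from the target law and a uniform injection of the path into $[n]$. The desired edges are those of $F$ between image nodes. Install them as internal edges, as above. Each edge of $F$ has an end outside the image with probability at most $10\delta$. Overloads cost $O(dn/D)$ edges in expectation. ∎

### A.6 Proof of Corollary 5.2

The lower bounds follow from Corollary 4.3. For expanders, note that $\mathrm{cut}_k(F_n)$ is bounded away from $0$ for $k\le n/2$. The same corollary shows that bounded reach at every accuracy implies hyperfiniteness. The upper bounds of order $\log n$ follow from Theorem 5.1(a).

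For the block model, let $q=n/k$. If $k\le q$, take the blocks as groups and $\kappa\equiv b$. Otherwise take groups of size $q$ with one node from each block, and put $\kappa_{xx}=aq$ and $\kappa_{xy}=b$ for $x\ne y$. In both cases the row averages are at most $a+b$, the internal degrees have bounded second moments, and $m=\min\{k,q\}\le\sqrt n$. Theorem 5.1(b) applies.

Finally, let $(F_n)$ be hyperfinite with degrees at most $D$. Delete at most $\varepsilon n$ edges to leave components of size at most $k$. They fall into a bounded number $h$ of isomorphism types. Let $n_j$ be the number of components of type $j$. Form a graph on $[m]$ from $\lfloor n_jm/n\rfloor$ copies of each type, padded with isolated nodes. Then $\lfloor n/m\rfloor$ copies of this graph reproduce the components on all but $hkn/m+m$ nodes. For a large constant $m$ and large $n$, this is an $(m,D^2)$-group model with $\kappa=0$ within edit distance $2\varepsilon$ of $F_n$, up to relabeling. Theorem 5.1(b) generates it with error at most $\varepsilon$ in a bounded number of steps. ∎
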